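# An Asymptotic Error Formula for Majority Sentiment Detection in Connected Transitive Social Networks of Odd Size or Sublinear Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of the majority sentiment of a social network from noisy measurements, under a homogeneous Ising prior without external influence. Consider connected vertex-transitive networks whose size is odd, or whose degree is sublinear in their size. We prove that, at every connection strength, the error probability of the majority vote is asymptotically an explicit function of the susceptibility, the variance of the total sentiment per member. On these networks the vote is accurate exactly when the susceptibility diverges, and otherwise no detector is accurate. We also prove that on arbitrary networks with bounded total strength per member, the vote is accurate whenever the optimal detector is. Examples show that the formula can fail without transitivity, and on dense transitive networks of even size.

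## I. Introduction

Opinions posted on an online social network can be read automatically, but each reading may be wrong. *Majority sentiment detection* asks which of two opinions prevails, given one noisy reading per member. Since friends tend to agree, the difficulty of this task depends on the network.

Tong and Negi [1] studied the problem under the Ising prior of [2]. Let $S$ be the sum of the $n$ sentiments. They showed that the majority vote is asymptotically accurate exactly when $|S|/\sqrt n$ diverges in probability, and computed the limiting error when $S/\sqrt n$ is asymptotically normal. Both results take the distribution of $S$ as input, and they were applied to the empty, chain and complete graphs. The sequel [3] showed that bounded variance of $S/\sqrt n$ makes the vote inaccurate, and treated stars, wheels and part of the phase diagram of the square lattice.

Related work covers other special situations. Deb and Mukherjee [4] find the fluctuations of $S$ on nearly regular graphs of polynomially large degree. Chang [5] bounds the probability that $S$ lies in a window of constant length, whereas detection involves windows of length $\sqrt n$. Closest to our question, Galicza and Pete [6, Theorem 1.6] show that on transitive graphs a diverging susceptibility lets a sparse sample carry some information about the majority. For full recovery their general theorem assumes a unique giant random cluster. Easo and Hutchcroft [7] prove such uniqueness for strictly supercritical independent percolation on transitive graphs, apart from dense exceptions, and note that it can fail at the transition.

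This paper asks whether the susceptibility $\chi_n=\mathbb E[S^2]/n$ alone determines the error. For connected transitive networks of odd size (the standing convention of [1]) or of degree $o(n)$, we prove that it does:
$$P_e^{(n)}=\frac1\pi\operatorname{arccot}\left(\frac{1-2p}{\sqrt{4p(1-p)}}\sqrt{\chi_n}\right)+o(1),$$
where $p$ is the measurement error probability. *The connection strength may vary arbitrarily with $n$, and no limit theorem or uniqueness property is assumed.* Thus the formula covers critical and ordered networks, where $S$ need not be normal. We also show that on these networks *the optimal detector is accurate exactly when the vote is*.

For bounded $\chi_n$ the formula follows from classical inequalities. The main work is to show that a large $\chi_n$ excludes near ties, although opposing camps could in principle cancel. We combine the two-replica clusters of Chayes, Machta and Redner [8] with the device of revealing a few random spins [9]. This shows that frequent near ties force a fixed division into camps. Transitivity makes the camps unions of equal blocks, and this is possible only in a dense network of even size.

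Section II sets up the model and lists the tools we cite. Section III states and proves the theorems. Section IV applies them to specific networks, Section V evaluates the resulting limits, and Section VI concludes.

## II. System Model

### A. Network Model

The network is a simple graph $G_n=(V,E)$ with $n$ vertices, where $n$ runs through an infinite set of sizes. The sentiments $\mathbf X\in\{-1,1\}^V$ have the prior
$$\mu(\mathbf x)\propto\exp\Big(\beta\sum_{uv\in E}x_ux_v\Big),\qquad \beta=\beta_n\in[0,\infty).\tag{1}$$
This is the prior $\exp(\theta\mathbf x^TA\mathbf x)$ of [1], with adjacency matrix $A$ and $\beta=2\theta$. The observation $\mathbf Y$ flips each coordinate of $\mathbf X$ independently with a fixed probability $p\in(0,\frac12)$.

Put $S=\mathbf 1^T\mathbf X$, $m=\operatorname{sign}(S)$ and $\hat m=\operatorname{sign}(\mathbf 1^T\mathbf Y)$. Ties are broken by independent fair coins. Let $P_e^{(n)}=\mathbb P(m\ne\hat m)$. Let $P_*^{(n)}$ be the least error probability of any detector, attained by the maximum a posteriori (MAP) rule. Write
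$$\chi_n=\frac{\mathbb E[S^2]}n,\qquad \kappa=\frac{1-2p}{\sqrt{4p(1-p)}}.$$

Given $\mathbf X$, the variables $Y_u-(1-2p)X_u$ are independent, centered and bounded, with variance $4p(1-p)$. The Berry–Esseen theorem therefore gives a quantitative form of [1, Theorem 2]:
$$P_e^{(n)}=\mathbb E\,Q\big(\kappa|S|/\sqrt n\big)+O(n^{-1/2}),\tag{2}$$
where $Q$ is the standard normal tail.

A graph is *transitive* if its automorphisms can map any vertex to any other. It then has a common degree $d=d_n$, and $\chi_n=\sum_v\mathbb E[X_oX_v]$ for every vertex $o$. We write $\Lambda_r(u)$ for the ball of radius $r$ around $u$. Vectors carry the normalized inner product $\langle\mathbf y,\mathbf z\rangle=\frac1n\sum_uy_uz_u$ and its norm $\|\cdot\|$.

### B. Correlation Inequalities

We use the following known facts about (1).

**(F1)** The correlation $\mathbb E[X_uX_v]$ is nonnegative and does not decrease when edges are added [10]. It is at most the sum of $(\tanh\beta)^{|\gamma|}$ over self-avoiding paths $\gamma$ from $u$ to $v$ [11]. On a $d$-regular graph this gives $\chi_n\le\sum_{j\ge0}(d\tanh\beta)^j$, and hence
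$$d\beta\ge d\tanh\beta\ge1-1/\chi_n.\tag{3}$$

**(F2)** (Simon–Lieb [12].) Let $\mathbb E_r$ refer to the model on the subgraph induced by $\Lambda_r(o)$. For $v\notin\Lambda_r(o)$,
$$\mathbb E[X_oX_v]\le\sum_{\operatorname{dist}(o,u)=r}\mathbb E_r[X_oX_u]\,\mathbb E[X_uX_v].$$
Put $\sigma_r=\sum_{\operatorname{dist}(o,u)=r}\mathbb E_r[X_oX_u]$. On a transitive graph, summing over $v$ gives
$$\chi_n-|\Lambda_r(o)|\le\sum_{v\notin\Lambda_r(o)}\mathbb E[X_oX_v]\le\sigma_r\chi_n.\tag{4}$$

**(F3)** The joint cumulant of $X_{u_1},\dots,X_{u_4}$ is at most $2\sum_v\prod_{i=1}^4\mathbb E[X_{u_i}X_v]$ in absolute value [13]. By the Lee–Yang theorem, $\mathbb Ee^{itS}=\prod_j(1-t^2/\alpha_j^2)$ for real numbers $\alpha_j$ with $\sum_j\alpha_j^{-2}<\infty$ [14].

### C. Cluster Representations

**(F4)** (Edwards–Sokal coupling [15].) Given $\mathbf X$, open each edge whose endpoints agree, independently with probability $q=1-e^{-2\beta}$. The components of the open subgraph $\omega$ are called *clusters*, and $C_u$ is the cluster of $u$. The law of $\omega$ is proportional to $(e^{2\beta}-1)^{|\omega|}2^{\#\text{clusters}}$. Given $\omega$, the values of $\mathbf X$ on the clusters are independent uniform signs. The set $\omega$ stochastically dominates independent percolation with parameter $\tanh\beta$. It also dominates independent copies of the same cluster model on any vertex-disjoint subgraphs.

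For a family $\mathcal C$ of disjoint vertex sets, define
$$T(\mathcal C)=\frac1n\sum_{C\in\mathcal C}\min(|C|^2,n).$$
If $T(\mathcal C)\le K$, then at most $K$ of the sets are larger than $\sqrt n$. Let $\varepsilon_C$ be independent uniform signs.

**(F5)** (Esseen's concentration inequality [16].) For each $B>0$ there is a constant $c_B$ such that
$$\mathbb P\Big(\Big|\sum_{C\in\mathcal C}\varepsilon_C|C|\Big|\le B\sqrt n\Big)\le c_B\,T(\mathcal C)^{-1/2}.$$

Call a sequence of matrices $W=W_n$ *averaging* if they are symmetric and stochastic and their largest entry $w_n$ tends to $0$. Such matrices are contractions, and $\|W\mathbf 1_C\|^2\le\min(w_n|C|^2,|C|)/n$. Use the first bound when $|C|\le\sqrt n$ and the second otherwise. If $T(\mathcal C)\le K$, then for every $s>0$,
$$\mathbb E\Big\|W\sum_{|C|\le s}\varepsilon_C\mathbf 1_C\Big\|^2\le K\Big(w_n+\frac sn\Big).\tag{5}$$

We also need the two-replica representation of [8].

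**Lemma 1.** *Modify (1) by arbitrary external fields and by fixing some spins. Let $\mathbf X,\mathbf X'$ be independent samples, and let $D=\{u:X_u\ne X_u'\}$. Open each edge inside $D$ whose endpoints agree in $\mathbf X$, independently with probability $1-e^{-4\beta}$. Condition on $D$, the spins outside $D$, and the open edges. Then the values $\varepsilon_C$ of $\mathbf X$ on the clusters $C$ of $D$ are independent uniform signs, and $\mathbf X-\mathbf X'=2\sum_C\varepsilon_C\mathbf 1_C$.*

*Proof:* In the sum of the two energies, the fields on $D$ cancel, and so do the edges between $D$ and its complement. An edge inside $D$ contributes $2\beta X_uX_v$. Hence, given $D$ and the outside spins, $\mathbf X|_D$ has the law (1) on $D$ with strength $2\beta$. Apply (F4). ∎

## III. Error Probability under the Network Model

Theorem 1 is the error formula. It rests on Theorem 2, which restricts the networks that can combine a large susceptibility with frequent near ties. Theorem 3 treats the optimal detector.

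**Theorem 1.** *Let $G_n$ be connected and transitive. Assume that all sizes $n$ are odd, or that $d_n=o(n)$. Then for every sequence $\beta_n\ge0$,*
$$P_e^{(n)}-\frac1\pi\operatorname{arccot}\big(\kappa\sqrt{\chi_n}\big)\longrightarrow0.$$
*In particular, $P_e^{(n)}\to0$ if and only if $\chi_n\to\infty$.*

Since the sequences are arbitrary, the convergence for odd $n$ is uniform over all connected transitive graphs and all strengths.

**Theorem 2.** *Let $G_n$ be connected and transitive, with $\chi_n\to\infty$. Suppose that $\limsup\mathbb P(|S|\le B\sqrt n)>0$ for some $B>0$. Then along a subsequence, $n$ is even, $d_n/n$ is bounded away from $0$, and $V$ splits into two equal halves joined by $O(n)$ edges.*

**Theorem 3.**

*(a) Let $G_n$ be arbitrary graphs with maximum degrees $\Delta_n$, and suppose that $\sup_n\beta_n\Delta_n<\infty$. Then $P_*^{(n)}\to0$ if and only if $P_e^{(n)}\to0$.*

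*(b) Under the assumptions of Theorem 1, $P_*^{(n)}\to0$ if and only if $\chi_n\to\infty$.*

The proofs need five more lemmas. The key one is Lemma 2, which holds on every graph. It says that if near ties are frequent, then with probability bounded below the local averages of the sentiments are close to one deterministic vector. Write $\mathcal A=\{\mathbf x:|\mathbf 1^T\mathbf x|\le B\sqrt n\}$.

**Lemma 2.** *Suppose that $\mu(\mathcal A)\ge c>0$ for all $n$, and let $W$ be averaging. Along a subsequence there are deterministic vectors $\varphi\in[-1,1]^V$, numbers $\delta_n\to0$ and a constant $c'>0$ such that*
$$\mathbb P\big(\mathbf X\in\mathcal A,\ \|W\mathbf X-\varphi\|\le\delta_n\big)\ge c'.\tag{6}$$

*Proof:* Pass to a subsequence along which $S/n$ converges in distribution to a variable $s_\infty$. Choose $\eta_n\to0$ so slowly that $\mathbb P(|S|\le\eta_nn)\to\mathbb P(s_\infty=0)$. Set $\epsilon=c^2/14$. Fix $\eta>0$ with $\mathbb P(0<|s_\infty|\le2\eta)<\epsilon$. By the portmanteau theorem, $\mathbb P(\eta_nn<|S|\le2\eta n)\le\epsilon$ for large $n$.

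Fix an integer $r\ge4/(\epsilon\eta^2)$. Let $U=(U_1,\dots,U_r)$ be independent uniform vertices, independent of $\mathbf X$. Let $\mathcal F$ be generated by $U$ and the revealed spins $\mathbf X_U$, and let $\mathcal E\in\mathcal F$ be the event $|\frac1r\sum_jX_{U_j}|\le\eta$. Given $\mathbf X$, this sample average has mean $S/n$ and variance at most $1/r$. For large $n$, Chebyshev's inequality yields
$$\mathbb P(\mathbf X\in\mathcal A,\ \mathcal E^c)\le\epsilon,\qquad\mathbb P(\mathcal E,\ |S|>\eta_nn)\le2\epsilon.\tag{7}$$

Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $\mathcal F$, with sum $S'$. By Jensen's inequality,
$$\mathbb P(\mathcal E,\ \mathbf X\in\mathcal A,\ \mathbf X'\in\mathcal A)=\mathbb E\big[1_{\mathcal E}\,\mathbb P(\mathbf X\in\mathcal A\mid\mathcal F)^2\big]\ge(c-\epsilon)^2\ge12\epsilon.\tag{8}$$
Lemma 1 applies conditionally on $\mathcal F$. Let $\mathcal C$ be its family of clusters, so that $S-S'=2\sum_C\varepsilon_C|C|$. We remove four events from the event in (8).

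1. *$\mathcal E$ holds and some cluster is larger than $\eta_nn$.* Whatever the other signs are, at least one of the two signs of the largest cluster gives $|S-S'|>2\eta_nn$. Then $|S|$ or $|S'|$ exceeds $\eta_nn$. By (7), this event has probability at most $2(2\epsilon+2\epsilon)=8\epsilon$.

2. *$\mathbf X,\mathbf X'\in\mathcal A$ and $T(\mathcal C)>K$.* By (F5), this has probability at most $\epsilon$ when $K=(c_B/\epsilon)^2$.

3. *The revealed pattern has probability less than $\epsilon2^{-r}$ given $U$.* There are at most $2^r$ patterns, so this has probability at most $\epsilon$.

4. *$T(\mathcal C)\le K$, no cluster is larger than $\eta_nn$, and $\|W(\mathbf X-\mathbf X')\|>\delta_n$*, where $\delta_n=(w_n+\eta_n)^{1/4}$. By (5) and Markov's inequality, this has probability $o(1)$.

What remains has probability at least $\epsilon$ for large $n$. On it, $\mathbf X\in\mathcal A$ and $\|W(\mathbf X-\mathbf X')\|\le\delta_n$.

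Given $U$, a pair $(\mathbf x,\mathbf x')$ that agrees on $U$ has probability $\mu(\mathbf x)\mu(\mathbf x')/\mu(\mathbf X_U=\mathbf x_U)$. Outside event 3 this is at most $2^r\epsilon^{-1}\mu(\mathbf x)\mu(\mathbf x')$. Consequently,
$$(\mu\otimes\mu)\big(\mathbf x\in\mathcal A,\ \|W\mathbf x-W\mathbf x'\|\le\delta_n\big)\ge\epsilon^22^{-r}.$$
The same bound holds for some fixed $\mathbf x'$. Take $\varphi=W\mathbf x'$. ∎

**Lemma 3.** *In Lemma 2, suppose also that $G_n$ is transitive and that $W$ commutes with its automorphisms. Then, along a further subsequence and with new $\delta_n\to0$, (6) holds for a vector $\varphi$ of the following form. There are a fixed $k$, fixed numbers $a_1,\dots,a_k$ with sum $0$, and a partition $V_1,\dots,V_k$ such that $\varphi=a_i$ on $V_i$. The blocks $V_i$ have size $n/k$ and are the orbits of a group of automorphisms.*

*Proof:* Let $\Gamma$ be the automorphism group and $M=\lfloor1/c'\rfloor$. By invariance, (6) holds for every vector in the orbit $\Gamma\varphi$. Join two points of this orbit if their distance is at most $2\delta_n$. Unjoined points give disjoint events in (6), so this auxiliary graph has no independent set of size $M+1$. It therefore has at most $M$ components. Its shortest paths have fewer than $2M$ edges, since alternate vertices on them are independent. Each component thus has diameter at most $4M\delta_n$ in the norm $\|\cdot\|$.

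The group $\Gamma$ permutes the components. The kernel $\Gamma_0$ of this action is normal and has index at most $M!$. Its orbits on $V$ therefore have equal size, and there are at most $M!$ of them. The average of $\gamma\varphi$ over $\gamma\in\Gamma_0$ is constant on these orbits and lies within $4M\delta_n$ of $\varphi$.

Pass to a subsequence along which the number $k$ of orbits is constant and the $k$ values converge. Replace the values by their limits $a_i$ and enlarge $\delta_n$. Finally, $\langle\mathbf 1,W\mathbf X\rangle=S/n\to0$ on $\mathcal A$, so $\sum_ia_i=0$. ∎

The next two lemmas concern the single-sample clusters of (F4).

**Lemma 4.** *Let $G_n$ be transitive with $\chi_n\to\infty$, and let $d_n$ be constant or tend to infinity. For every $L$ there is an integer $\ell$ such that*
$$\mathbb P\Big(\sum_u\min(|C_u|,\ell)\ge Ln\Big)\to1.$$

*Proof:* Suppose first that $d$ is constant. Fix an integer $R>2L$ and put $\ell=(d+1)^R$. By (4), $\sigma_r\ge\frac12$ for $1\le r\le R$ and large $n$. By (F1) and (F4), in the cluster model on $\Lambda_R(u)$ the cluster of $u$ has mean size at least $\sum_{r=1}^R\sigma_r\ge R/2$.

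Greedily split $V$ into a bounded number of classes, so that the $R$-balls around the vertices of each class are disjoint. By (F4), the sum of $\min(|C_u|,\ell)$ over a class dominates a sum of independent variables in $[0,\ell]$, each of mean at least $R/2$. By Chebyshev's inequality, each of these latter sums is within $n^{2/3}$ of its mean with probability tending to $1$. Adding over the classes proves the claim.

Now let $d\to\infty$. By (F4), it suffices to treat independent percolation with parameter $t=\min(\tanh\beta,1/d)$. By (3), $dt\to1$. Explore a cluster until $\ell$ vertices have been found. Each explored vertex has between $d-\ell$ and $d$ undiscovered neighbors. Hence $\min(|C_u|,\ell)$ converges in distribution to $\min(N_\infty,\ell)$, where $N_\infty$ is the total size of a Poisson(1) branching process. Since $\mathbb EN_\infty=\infty$, we can choose $\ell$ so that the limiting mean exceeds $L$.

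Changing one edge changes the sum by at most $2\ell^2$. The Efron–Stein inequality bounds its variance by $4\ell^4t|E|=O(n)$, and Chebyshev's inequality finishes the proof. ∎

Call a cluster *giant* if it has more than $n^{4/5}$ vertices. The next lemma is a two-cluster estimate in the spirit of [17], proved by counting pivotal edges as in [18].

**Lemma 5.** *Let the degrees be bounded and let $\beta_n$ be bounded away from $0$. For fixed $R$, the expected number of vertices $u$ such that $\Lambda_R(u)$ meets two different giants is $O(n^{9/10})$.*

*Proof:* Given $\mathbf X$, the set $\omega$ is independent percolation with parameter $q$ on the agreeing edges. For vertices $a,b$, let $I_{ab}$ indicate that they are connected. Let $N_{ab}$ count the closed agreeing edges whose opening would change $I_{ab}$ from $0$ to $1$. Summing the covariances of $I_{ab}$ with the individual edges, and applying the Cauchy–Schwarz inequality, gives
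$$q\,\mathbb E[N_{ab}\mid\mathbf X]=\operatorname{Cov}(I_{ab},|\omega|\mid\mathbf X)\le\sqrt{|E|}.$$
An agreeing edge $uv$ with $C_u\ne C_v$ is counted for $2|C_u||C_v|$ ordered pairs $(a,b)$. Given $\omega$, an edge between different clusters is agreeing with probability $\frac12$. Therefore
$$\mathbb E\sum_{uv\in E:\,C_u\ne C_v}|C_u||C_v|\le\frac{n^2\sqrt{|E|}}q=O(n^{5/2}).$$
So the expected number of edges joining two different giants is $O(n^{5/2-8/5})=O(n^{9/10})$.

For each pair $v,v'$ at distance at most $2R$, fix a shortest path. If $v$ and $v'$ lie in different giants, open the edges of this path one at a time, and stop just before $v$ and $v'$ become connected. The next edge then joins two different giants. This map is at most $2^{2R}$-to-one, and each newly opened edge multiplies the weight by at least $(e^{2\beta}-1)/2$. Hence the probability that $v,v'$ lie in different giants is at most a constant times the expected number of path edges joining different giants.

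Sum over the pairs. Each edge lies on boundedly many of the paths, and each pair lies in boundedly many $R$-balls. ∎

For growing degree we use a mean-field estimate, proved by a covering argument like that of Basak and Mukherjee [19].

**Lemma 6.** *Let $G_n$ be $d$-regular with $d\to\infty$, and suppose that $\lambda_n=d\beta\to\lambda\in[1,\infty]$. Let $\zeta$ be the largest solution of $\zeta=\tanh(\lambda\zeta)$, with $\zeta=1$ if $\lambda=\infty$. For $W=A/d$,*
$$\frac1n\sum_u\big(|(W\mathbf X)_u|-\zeta\big)^2\to0\quad\text{in probability}.$$

*Proof:* Put $\delta=d^{-1/4}$. Since $\operatorname{tr}W^2=n/d$, at most $n/\sqrt d$ eigenvalues exceed $\delta$ in absolute value. Cover the unit ball in the span of their eigenvectors by at most $(3/\delta)^{n/\sqrt d}=e^{o(n)}$ balls of radius $\delta$. Grouping configurations by their projections divides $\{-1,1\}^V$ into $e^{o(n)}$ cells, within which $\|W(\mathbf x-\mathbf x')\|\le4\delta$.

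Let $\mathbf y$ be the barycenter of a cell. For $\mathbf x$ in the cell, $\|W(\mathbf x-\mathbf y)\|\le4\delta$, so $|\langle\mathbf x,W\mathbf x\rangle-\langle\mathbf y,W\mathbf y\rangle|\le8\delta$. Let $H(t)$ be the entropy of a sign with mean $t$. By subadditivity of entropy, the cell has at most $\exp\sum_uH(y_u)$ elements.

Set $f_n(t)=H(t)/\lambda_n+t^2/2$. The exponent in (1) equals $\frac12\lambda_nn\langle\mathbf x,W\mathbf x\rangle$. The Gibbs variational principle, applied to i.i.d. spins, bounds the partition function below by $\exp(\lambda_nn\max f_n)$. So the cell has probability at most $\exp(-\lambda_nn(\Psi_n(\mathbf y)-4\delta))$, where
$$\Psi_n(\mathbf y)=\frac1n\sum_u\big(\max f_n-f_n(y_u)\big)+\frac12\langle\mathbf y,(I-W)\mathbf y\rangle.$$
By a union bound, $\Psi_n(\mathbf y)\to0$ in probability for the cell containing $\mathbf X$.

Both terms of $\Psi_n$ are nonnegative. The functions $f_n$ converge uniformly on $[-1,1]$ to a continuous function whose maximizers are $\pm\zeta$. Hence $\frac1n\sum_u(|y_u|-\zeta)^2\to0$ in probability. Also $\|(I-W)\mathbf y\|^2\le2\langle\mathbf y,(I-W)\mathbf y\rangle$, so $\|W\mathbf X-\mathbf y\|\to0$ in probability. ∎

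We can now prove the theorems.

*Proof of Theorem 2:* Pass to a subsequence along which $\mu(\mathcal A)\ge c>0$ and $d$ is constant or tends to infinity. Let $\mathcal C$ be the family of clusters in (F4). We first show:

(G) For every $\epsilon>0$ there are $K,\rho>0$ such that, outside an event of probability at most $\epsilon+o(1)$, $\mathbf X\in\mathcal A$ implies that $T(\mathcal C)\le K$ and that the giants cover at least $\rho n$ vertices.

By (F5), choose $K$ with $\mathbb P(\mathbf X\in\mathcal A,\ T(\mathcal C)>K)\le\epsilon$. Apply Lemma 4 with $L=K+1$. When $T(\mathcal C)\le K$, the clusters of size at most $\sqrt n$ contribute at most $Kn$ to the sum in that lemma. The larger clusters must then cover at least $n/\ell$ vertices. There are at most $K$ of them, so those that are not giant cover at most $Kn^{4/5}$ vertices. This proves (G) with $\rho=1/(2\ell)$.

*Case 1: $d$ is constant.* We derive a contradiction. By (3), Lemma 5 applies. Call $u$ *mixed* if $\Lambda_{2R_n}(u)$ meets two different giants, where $R_n\to\infty$ so slowly that the expected number of mixed vertices is $o(n)$. Let $W$ take the uniform average over balls of radius $R_n$. Since $G_n$ is connected and transitive, $W$ is averaging and commutes with automorphisms. Take $\varphi$ and $c'$ from Lemma 3.

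Let $\mathbf g$ equal $\mathbf X$ on the giants and $0$ elsewhere. By (5) with $s=n^{4/5}$, $\|W(\mathbf X-\mathbf g)\|\to0$ in probability on the event $T(\mathcal C)\le K$. Combine this with (6) and with (G) for $\epsilon=c'/2$. For every large $n$ there is an outcome with
$$\|W\mathbf g-\varphi\|=o(1),\qquad\sum_u|g_u|\ge\rho n,\qquad\#\{\text{mixed vertices}\}=o(n).\tag{9}$$

If $u$ is not mixed, then $|(W\mathbf g)_u|=(W|\mathbf g|)_u$. Thus $\sum_u|(W\mathbf g)_u|\ge\rho n-o(n)$, and the $a_i$ are not all zero. Since their sum is zero, there are blocks with $a_i>0>a_j$.

The blocks are orbits of a group of automorphisms. So if one vertex of a block has a neighbor in another block, then all its vertices do. By connectedness, each $u\in V_i$ is therefore within distance $k$ of some $u'\in V_j$. The map $u\mapsto u'$ is boundedly many-to-one. By (9), for all but $o(n)$ vertices $u\in V_i$,
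$$(W\mathbf g)_u>0>(W\mathbf g)_{u'}.$$
For such $u$, the ball $\Lambda_{R_n+k}(u)$ meets a positive giant and a negative giant. Hence at least $n/k-o(n)$ vertices are mixed, contradicting (9).

*Case 2: $d\to\infty$.* By (3), we may assume that $\lambda_n=d\beta\to\lambda\in[1,\infty]$. Put $W=A/d$.

If $\lambda=1$, then $\zeta=0$, and Lemma 6 gives $S/n\to0$ in probability. Thus $\mathbb E\sum_C|C|^2=\mathbb E[S^2]=o(n^2)$. But (G) with $\epsilon=c/2$ gives a cluster of size at least $\rho n/K$ with probability at least $c/2-o(1)$, a contradiction. So $\lambda>1$ and $\zeta>0$.

Take $\varphi$ and $c'$ from Lemma 3. Comparing (6) with Lemma 6 shows that $|a_i|=\zeta$ for every $i$. Since $\sum_ia_i=0$, the sign of $\varphi$ splits $V$ into two equal halves. In particular, $n$ is even.

Let $E_0$ be the set of edges between the halves. It is nonempty, and all vertices of a block have the same $E_0$-degree. Therefore $|E_0|\ge n/k$, and every $E_0$-degree is at most $k|E_0|/n$. It remains to prove that $|E_0|=O(d)$.

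Enlarge $\delta_n$ so that $\delta_n\ge n^{-1/4}$, and define
$$\psi=\min\big\{1,\ \max\{0,\ 2-\|W\mathbf X-\varphi\|/\delta_n\}\big\}.$$
Then $\mathbb E\psi\ge c'$, and flipping one spin changes $\psi$ by at most $2n^{-1/4}$. The conditional mean of $X_u$ given the other spins is $\tau_u=\tanh(\lambda_n(W\mathbf X)_u)$. Put $e_u=\mathbb E[\psi\,|\tau_u-\varphi_u|]$. When $\psi>0$ we have $\|W\mathbf X-\varphi\|\le2\delta_n$. Moreover, $\tanh(\lambda_nt_n)\to\pm\zeta$ whenever $t_n\to\pm\zeta$. Hence $\frac1n\sum_ue_u\to0$.

Let $\xi$ be a function of the spins other than $X_u$, with $|\xi|\le1$. If $\psi$ is replaced by its value at $X_u=1$, then $\mathbb E[(X_u-\tau_u)\xi\psi]$ becomes zero. It follows that
$$\big|\mathbb E[(X_u-\varphi_u)\xi\psi]\big|\le e_u+4n^{-1/4}.$$
For $uv\in E_0$ we have $X_uX_v+\zeta^2=(X_u-\varphi_u)X_v+\varphi_u(X_v-\varphi_v)$. Let $\Xi=|E_0|^{-1}\sum_{uv\in E_0}X_uX_v$. The bound on $E_0$-degrees gives
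$$\mathbb E[\Xi\psi]\le-\zeta^2c'+\frac kn\sum_ue_u+8n^{-1/4}\le-2b$$
for large $n$, where $b=\zeta^2c'/3$. Since $\Xi\psi\ge-b-1_{\{\Xi\le-b\}}$, we obtain $\mathbb P(\Xi\le-b)\ge b$.

Flipping every spin in one half is a bijection. It multiplies the probability of each configuration with $\Xi\le-b$ by at least $\exp(2b\beta|E_0|)$. Thus $b\exp(2b\beta|E_0|)\le1$. Since $\beta\ge1/d$ for large $n$, we conclude that $n/k\le|E_0|=O(d)$. This gives both $\liminf d/n>0$ and $|E_0|=O(n)$. ∎

*Proof of Theorem 1:* It suffices to consider subsequences along which $\chi_n\to\chi\in[1,\infty]$. If $\chi=\infty$, Theorem 2 shows that $\mathbb P(|S|\le B\sqrt n)\to0$ for every $B$. Then $P_e^{(n)}\to0$ by (2), as required.

Let $\chi<\infty$. By (F3) and transitivity, the fourth cumulant of $S$ is at most $2n\chi_n^4$ in absolute value. Put $b_j=1/(n\alpha_j^2)$. Expanding the logarithm of the product in (F3) gives
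$$\sum_jb_j=\frac{\chi_n}2,\qquad\sum_jb_j^2\le\frac{\chi_n^4}{6n}\to0.$$
Hence $\mathbb Ee^{itS/\sqrt n}=\prod_j(1-t^2b_j)\to e^{-\chi t^2/2}$. By (2), $P_e^{(n)}$ converges to $\mathbb P(Z_1>\kappa\sqrt\chi\,|Z_2|)$, where $Z_1,Z_2$ are independent standard normal variables. By rotational symmetry, this equals $\frac1\pi\operatorname{arccot}(\kappa\sqrt\chi)$. ∎

*Proof of Theorem 3:* For part (a), one direction follows from $P_*^{(n)}\le P_e^{(n)}$. For the other, suppose that $P_e^{(n)}\not\to0$. By (2), there are $B,c>0$ with $\mathbb P(|S|\le B\sqrt n)\ge2c$ along a subsequence. Let $J=\sup_n\beta_n\Delta_n$.

Given $\mathbf Y$, the law of $\mathbf X$ is (1) with external fields. Draw a conditionally independent copy $\mathbf X'$ and form the clusters of Lemma 1. Let $N$ be the number of one-vertex clusters. We first show that $N$ is of order $n$.

Given $\mathbf Y$, $\mathbf X'$ and the other coordinates of $\mathbf X$, each $X_u$ takes either value with probability at least $\alpha=(1+e^{2J}(1-p)/p)^{-1}$. So $|D|$ dominates a Binomial$(n,\alpha)$ variable. Given both samples, each vertex of $D$ is isolated with probability at least $e^{-4J}$. Changing one edge changes $N$ by at most $2$, so the Efron–Stein inequality bounds the conditional variance of $N$ by $16\beta|E|\le8Jn$. Therefore $\mathbb P(N\ge bn)\to1$ for $b=\alpha e^{-4J}/2$.

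Now give the detector $\mathbf Y$, the clusters, and all coordinates of $\mathbf X$ outside the one-vertex clusters. This cannot increase the optimal error. By Lemma 1, $S=S_0+S_1$, where $S_0$ is known and $S_1$ is conditionally a sum of $N$ independent uniform signs. By the Berry–Esseen theorem, either decision is wrong with conditional probability at least $Q(|S_0|/\sqrt N)-O(N^{-1/2})$.

Since $\mathbb E[S_1^2]\le n$, we have $|S_0|\le(B+c^{-1/2})\sqrt n$ with probability at least $c$. Along the subsequence,
$$\liminf P_*^{(n)}\ge c\,Q\big((B+c^{-1/2})/\sqrt b\big)>0.$$

For part (b), if $\chi_n\to\infty$, then $P_*^{(n)}\le P_e^{(n)}\to0$ by Theorem 1. Otherwise, pass to a subsequence along which $\chi_n$ is bounded. Keeping only a shortest path in (F1) gives $\mathbb E[X_uX_v]\ge(\tanh\beta)^{\operatorname{dist}(u,v)}$. By connectedness,
$$\chi_n\ge\sum_{j=0}^{n-1}(\tanh\beta)^j,\qquad\chi_n\ge1+d\tanh\beta.$$
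The first inequality shows that $\beta_n$ is bounded, and the second then shows that $d_n\beta_n$ is bounded. By Theorem 1, $P_e^{(n)}\not\to0$ along this subsequence, so part (a) gives $P_*^{(n)}\not\to0$. ∎

## IV. Network Examples

Theorem 1 reduces the error analysis to computing $\chi_n$. We do this for two broad families, without evaluating a partition function. We then give two networks on which the formula fails.

### A. Graphs with a Local Limit

Let $G$ be an infinite, connected, locally finite transitive graph. Let $\beta_c(G)\in(0,\infty]$ be its threshold for spontaneous magnetization, and let $\chi_G(\beta)$ be its susceptibility with free boundary conditions. It is known that $\chi_G(\beta)<\infty$ exactly when $\beta<\beta_c(G)$ [20], and in that range the Gibbs state is unique.

**Proposition 1.** *Let $G_n$ be connected and transitive. Suppose that for each $r$ its $r$-balls are isomorphic to those of $G$ for large $n$. For fixed $\beta$,*
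$$\lim P_e^{(n)}=\begin{cases}\frac1\pi\operatorname{arccot}\big(\kappa\sqrt{\chi_G(\beta)}\big)>0,&\beta<\beta_c(G),\\[2pt]0,&\beta\ge\beta_c(G).\end{cases}$$

*Proof:* By (F1), $\liminf\chi_n\ge\chi_G(\beta)$, so Theorem 1 settles the second case. In the first case, the numbers $\sigma_r$ computed in $G$ satisfy $\sum_r\sigma_r\le\chi_G(\beta)$, and hence $\sigma_r\to0$. By (4), $\chi_n$ is bounded, and the contribution to it from outside $\Lambda_r(o)$ vanishes as $n\to\infty$ and then $r\to\infty$. The correlations inside the ball converge, since every local limit is the unique Gibbs state. Thus $\chi_n\to\chi_G(\beta)$. ∎

For the chain, $\chi_G(\beta)=e^{2\beta}$, which recovers the chain formula of [1]. The proposition also covers tori of every dimension and shows that detection is accurate *at the critical strength itself*.

### B. Graphs of Growing Degree

**Proposition 2.** *Under the assumptions of Theorem 1, suppose that $d_n\to\infty$ and $d_n\beta_n\to\lambda\in[0,\infty]$. Then*
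$$\lim P_e^{(n)}=\begin{cases}\frac1\pi\operatorname{arccot}\big(\kappa/\sqrt{1-\lambda}\big),&\lambda<1,\\[2pt]0,&\lambda\ge1.\end{cases}$$

*Proof:* By (F4), $\chi_n=\mathbb E|C_o|$. The exploration in Lemma 4 bounds $\liminf\chi_n$ below by the mean total size of a Poisson$(\min(\lambda,1))$ branching process. This mean is $1/(1-\lambda)$ for $\lambda<1$, and infinite otherwise. For $\lambda<1$, (F1) gives the matching upper bound. Apply Theorem 1. ∎

The complete graph of [1] corresponds to $\lambda=2\theta$, and the boundary value $\theta=\frac12$ is included. Hypercubes have the same limiting error, and the degree may grow arbitrarily slowly.

### C. Two Communities

Part (a) below uses the graph that is also exceptional for percolation in [7].

**Proposition 3.**

*(a) Join two complete graphs of size $n/2$ by a perfect matching, and let $\beta=2\lambda/n$ with fixed $\lambda>1$. The network is connected and transitive, $\chi_n\to\infty$, and $\liminf P_e^{(n)}>0$.*

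*(b) For odd $n$, join complete graphs of sizes $(n\pm1)/2$ by one edge, and let $\beta=1$. Then $\chi_n\to\infty$ and $P_*^{(n)}\to0$, but $P_e^{(n)}\to1/(2+2e^2)$.*

*Proof:* For part (a), the matching has total strength $\lambda$. So the prior is within a factor $e^{2\lambda}$ of the law of two independent Curie–Weiss models. In each of these, the total sentiment equals $\pm\zeta n/2+O(\sqrt n)$ in probability, with a uniform sign [21]. Equal signs and opposite signs both have probability bounded below. The former makes $\chi_n$ of order $n$, and the latter gives $\liminf P_e^{(n)}>0$ by (2).

For part (b), a community of size $k$ fails to be unanimous with probability at most $e^2\sum_{1\le j\le k/2}\binom kje^{-2j(k-j)}$, which tends to $0$. The two communities disagree with probability tending to $1/(1+e^2)$, in which case $|S|=1$. When they agree, $|S|=n$. This gives $\chi_n\to\infty$, and (2) gives the limit of $P_e^{(n)}$. In both cases $m$ is the sentiment of the larger community, so a vote within that community is accurate. ∎

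Thus Theorem 1 fails if either transitivity or the condition on size and degree is simply dropped. Likewise, Theorem 3(a) fails without a bound on the total strength.

## V. Numerical Results

Table I evaluates the limit in Proposition 2 for two noise levels. The entries come from the formula, not from simulation. The error starts at its value for independent sentiments and vanishes like $\sqrt{1-\lambda}/(\pi\kappa)$ as $\lambda\uparrow1$.

**Table I.** $\lim P_e^{(n)}$ for the networks of Proposition 2.

| $\lambda$ | 0 | 0.36 | 0.64 | 0.84 | 0.96 | $\ge1$ |
|---|---|---|---|---|---|---|
| $p=0.1$ | 0.205 | 0.172 | 0.135 | 0.093 | 0.047 | 0 |
| $p=0.2$ | 0.295 | 0.260 | 0.215 | 0.156 | 0.083 | 0 |

## VI. Conclusion

On connected transitive networks of odd size or sublinear degree, the susceptibility determines the asymptotic error of the majority vote at every connection strength. It also determines whether any detector can be accurate. Tong and Negi remarked in [1] that their phase transition does not depend on the detector. Theorem 3 proves this for these networks and for all networks of bounded total strength per member, while Proposition 3(b) shows that it does not extend to every network. Our argument gives no rate of convergence, and it does not determine the value of the MAP error when that error stays positive.

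## References

[1] T. Tong and R. Negi, "Asymptotic performance analysis of majority sentiment detection in online social networks," arXiv:1611.04654, 2016.

[2] R. Negi, V. U. Prabhu, and M. Rodrigues, "Latent sentiment detection in online social networks: A communications-oriented view," arXiv:1401.2113, 2014.

[3] T. Tong and R. Negi, "Supermajority sentiment detection with external influence in large social networks," arXiv:1710.02882, 2017.

[4] N. Deb and S. Mukherjee, "Fluctuations in mean-field Ising models," arXiv:2005.00710, 2020.

[5] Y. Chang, "Littlewood–Offord problems for Ising models," arXiv:2408.05720, 2024.

[6] P. Galicza and G. Pete, "Sparse reconstruction in spin systems II: Ising and other factor of IID measures," *Probab. Theory Related Fields*, 2025; arXiv:2406.09232.

[7] P. Easo and T. Hutchcroft, "Supercritical percolation on finite transitive graphs I: Uniqueness of the giant component," arXiv:2112.12778, 2021.

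[8] L. Chayes, J. Machta, and O. Redner, "Graphical representations for Ising systems in external fields," *J. Stat. Phys.*, vol. 93, 1998.

[9] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[10] R. B. Griffiths, "Correlations in Ising ferromagnets. I," *J. Math. Phys.*, vol. 8, 1967.

[11] M. E. Fisher, "Critical temperatures of anisotropic Ising lattices. II. General upper bounds," *Phys. Rev.*, vol. 162, 1967.

[12] B. Simon, "Correlation inequalities and the decay of correlations in ferromagnets," and E. H. Lieb, "A refinement of Simon's correlation inequality," *Comm. Math. Phys.*, vol. 77, 1980.

[13] M. Aizenman, "Geometric analysis of $\phi^4$ fields and Ising models. Parts I and II," *Comm. Math. Phys.*, vol. 86, 1982.

[14] C. M. Newman, "Inequalities for Ising models and field theories which obey the Lee–Yang theorem," *Comm. Math. Phys.*, vol. 41, 1975.

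[15] G. Grimmett, *The Random-Cluster Model*, Springer, 2006, Chapters 1 and 3.

[16] C.-G. Esseen, "On the concentration function of a sum of independent random variables," *Z. Wahrsch. Verw. Gebiete*, vol. 9, 1968.

[17] M. Aizenman, H. Kesten, and C. M. Newman, "Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation," *Comm. Math. Phys.*, vol. 111, 1987.

[18] N. Alon, I. Benjamini, and A. Stacey, "Percolation on finite graphs and isoperimetric inequalities," *Ann. Probab.*, vol. 32, 2004.

[19] A. Basak and S. Mukherjee, "Universality of the mean-field for the Potts model," *Probab. Theory Related Fields*, vol. 168, 2017.

[20] H. Duminil-Copin and V. Tassion, "A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model," *Comm. Math. Phys.*, vol. 343, 2016; correction, vol. 359, 2018.

[21] R. S. Ellis, C. M. Newman, and J. S. Rosen, "Limit theorems for sums of dependent random variables occurring in statistical mechanics. II," *Z. Wahrsch. Verw. Gebiete*, vol. 51, 1980.
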